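# Exact computation of the scatter halfspace depth and its median with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scatter halfspace depth (**sHD**) measures how well a positive definite matrix describes the dispersion of $n$ points in $\mathbb R^d$. The known exact algorithm evaluates one matrix in time of order $n^d$ and needs data in general position. We extend the formula behind that algorithm to all datasets. We then show that, for fixed $d\ge3$, expected time $O(n^{d-1})$ suffices not only to evaluate **sHD**, but to maximize it over all matrices. For rational data with $O(\log n)$ bits we evaluate **sHD**, and also the location halfspace depth, in time $o(n^{d-1})$. Under the Strong Exponential Time Hypothesis, the exponent $d-1$ is optimal both for evaluation and for finding a deepest matrix.

## 1 Introduction: Scatter halfspace depth, its median, and their computation

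Let $\mathcal X$ consist of points $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct. Tukey (1975) ranked locations $x\in\mathbb R^d$ by the halfspace depth
$$\mathrm{HD}(x,\mathcal X)=\min_{u\in\mathcal S^{d-1}}\#\{i: u^\top x_i\le u^\top x\}.$$
Its counterpart for dispersion goes back to Zhang (2002), Chen et al. (2018) and Paindaveine and Van Bever (2018). For a center $\mu$ and a positive definite matrix $\Sigma$, it is
$$\mathrm{sHD}(\Sigma,\mu,\mathcal X)=\min_{u\in\mathcal S^{d-1}}\min\Big\{\#\{i:|u^\top(x_i-\mu)|\le\sqrt{u^\top\Sigma u}\},\ \#\{i:|u^\top(x_i-\mu)|\ge\sqrt{u^\top\Sigma u}\}\Big\}.$$
A matrix of maximal depth is a *scatter halfspace median*. Chen et al. (2018) proved that this estimator attains minimax rates under contamination, and approximated it by a search over finitely many directions.

For the location depth, Rousseeuw and Ruts (1996) gave an exact planar algorithm. Dyckerhoff and Mozharovskyi (2016) obtained time $O(n^{d-1}\log n)$ for arbitrary data. A deepest point can be found in expected time $O(n^{d-1}+n\log n)$ (Chan, 2004; Chan et al., 2022). We know of no earlier $o(n^{d-1})$ bound for evaluating this depth.

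For **sHD**, the closest work is that of Liu et al. (2022). Their Theorem 1 reduces the minimum over the sphere to $O(n^{d-1})$ directions, provided that the data are in general position with respect to (w.r.t.) the ellipsoid of $\Sigma$. Their algorithm takes time of order $n^d$ for one matrix and keeps an array of order $n^{d-2}$. We know of no faster exact method, and of no exact algorithm designed for the median.

We improve that theorem in three directions. We remove its assumption, we gain a factor of $n$ in time (and more for rational data), and we replace the single matrix by a convex family over which the depth is maximized. A conditional lower bound shows that no further power of $n$ can be gained.

Section 2 states the results and Section 3 describes the algorithms. Section 4 discusses the lower bound. The longer proofs are in the Appendix.

**Notations.** The dimension $d\ge2$ is fixed, and implied constants may depend on it. We write $\mathcal S^{d-1}$ for the unit sphere, $\mathbb I_d$ for the identity matrix and $e_i$ for the coordinate vectors. Points are counted with multiplicity.

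Unless stated otherwise, time is measured on the real RAM with roots of polynomials of bounded degree. There, a semialgebraic problem of bounded size takes constant time (Basu et al., 2006). The *word RAM* has the usual arithmetic and bit operations on words of $\Theta(\log n)$ bits. Our randomized algorithms always return the correct answer.

## 2 Methodology and main results

### 2.1 Geometry: Two counts and the cap problem

After a translation, $\mu=0$, and we drop $\mu$ from the notation. For $v\in\mathbb R^d$ put
$$a(v)=\#\{i:|v^\top x_i|\le1\},\qquad b(v)=\#\{i:|v^\top x_i|\ge1\}.$$
Both functions are upper semicontinuous. Along a ray leaving the origin, $a$ does not increase and $b$ does not decrease. The substitution $v=u/\sqrt{u^\top\Sigma u}$ gives
$$\mathrm{sHD}(\Sigma,\mathcal X)=\min_{v^\top\Sigma v=1}\min\{a(v),b(v)\}.\tag{1}$$

For a single $\Sigma$ we pass to the dataset $\mathcal Y$ of points $y_i=\Sigma^{-1/2}x_i$. Then $\mathrm{sHD}(\Sigma,\mathcal X)=\mathrm{sHD}(\mathbb I_d,\mathcal Y)$, which we abbreviate to $\mathrm{sHD}(\mathcal Y)$. Let $\mathcal Y^*$ consist of the $2n$ points $\pm y_i$. The counts of $\mathcal Y$ are
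$$a(u)=\#\{z\in\mathcal Y^*:1-z^\top u\ge0\}-n,\qquad b(u)=\#\{z\in\mathcal Y^*:z^\top u-1\ge0\}.\tag{2}$$
Hence **sHD** reduces to two instances, and HD to one instance, of the *cap problem*: given affine functions $g=(g_1,\dots,g_m)$ on $\mathbb R^d$, find
$$\operatorname{cap}(g)=\min_{u\in\mathcal S^{d-1}}\#\{j:g_j(u)\ge0\}.$$

We write $\operatorname{pos}(u)=\#\{j:g_j(u)>0\}$, $I(u)=\{j:g_j(u)=0\}$ and $S_I=\{u\in\mathcal S^{d-1}:I\subseteq I(u)\}$. Call $g$ *regular* if, at each $u\in\mathcal S^{d-1}$, the vector $u$ and the gradients of $g_j$, $j\in I(u)$, are linearly independent. In that case a non-empty $S_I$ is a sphere of dimension $d-1-\#I\ge0$.

**Lemma 1.** *Let $g$ be regular.*

1. *On each non-empty $S_J$, the minimum of $\operatorname{pos}$ is attained at a point with $I(u)=J$. In particular, $\operatorname{cap}(g)=\min_{\mathcal S^{d-1}}\operatorname{pos}$.*
2. *Some minimizer of $\operatorname{pos}$ over $\mathcal S^{d-1}$ lies in a set $S_I$ on which no $g_j$ with $j\notin I$ vanishes. If $\#I\le d-2$, then $\operatorname{pos}$ is constant on this $S_I$.*

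### 2.2 The role of general position

Let $H_u=\{x:u^\top x=1\}$. The assumption of Liu et al. (2022) can be phrased as follows. The dataset $\mathcal Y$ is *in general position w.r.t. $\mathcal S^{d-1}$* if each unit vector $u$ and the points of $\mathcal Y^*$ in $H_u$ are linearly independent. Equivalently, the two systems in (2) are regular.

A set $H_u\cap\mathcal Y^*$ is *maximal* if it is not strictly contained in another set of this form. A *test set* contains both directions $u$ of each maximal set of $d-1$ points, and one direction of each smaller maximal set (possibly the empty one). Theorem 1 of Liu et al. (2022) says that, in general position, every test set $\mathcal U$ satisfies
$$\mathrm{sHD}(\mathcal Y)=\min_{u\in\mathcal U}\min\big\{\#\{i:|u^\top y_i|<1\},\ \#\{i:|u^\top y_i|>1\}\big\}.\tag{3}$$

This can fail without the assumption. Take $y_1=(\sqrt2,0)^\top$ and $y_2=(0,\sqrt2)^\top$. Since $(u^\top y_1)^2+(u^\top y_2)^2=2$ on $\mathcal S^1$, the depth is $1$. Yet both counts in (3) vanish at $u=(1,1)^\top/\sqrt2$. Moreover, (3) shows that every two-point dataset in general position has depth $0$. So no single perturbation of the data repairs the formula, and the two counts have to be perturbed in opposite ways.

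### 2.3 Main theorems

**Theorem 1.** *Let $\mathcal Y$ be any dataset. Let $\mathcal Y^-$ and $\mathcal Y^+$ consist of the points $y_i/(1+\epsilon^i)$ and $y_i/(1-\epsilon^i)$, respectively. For all sufficiently small $\epsilon>0$, both are in general position w.r.t. $\mathcal S^{d-1}$, and any test sets $\mathcal U^-$, $\mathcal U^+$ of theirs satisfy*
$$\mathrm{sHD}(\mathcal Y)=\min\Big\{\min_{u\in\mathcal U^-}\#\{i:|u^\top y_i|<1+\epsilon^i\},\ \min_{u\in\mathcal U^+}\#\{i:|u^\top y_i|>1-\epsilon^i\}\Big\}.$$

A test set may have order $n^{d-1}$ elements. The third part of the next theorem finds the depth in less time than it takes to list them.

**Theorem 2.** *For arbitrary $\mathcal X$, $\mu$ and positive definite $\Sigma$, the value $\mathrm{sHD}(\Sigma,\mu,\mathcal X)$ can be computed*

1. *deterministically in time $O(n^{d-1}\log n)$ and memory $O(n)$;*
2. *for $d\ge3$, in expected time $O(n^{d-1})$;*
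3. *for $d\ge3$ and rational input with $O(\log n)$-bit entries, on the word RAM in expected time*
$$n^{d-1}\,\frac{(\log\log n)^{O(1)}}{\log n}.$$

*The same bounds hold for the location depth.*

Maximization costs no more than the evaluation in part 2.

**Theorem 3.** *Let $\mathcal M$ be a non-empty convex set of positive definite matrices. Suppose that it is closed relative to the positive definite cone and has a semialgebraic description of bounded size. For arbitrary $\mathcal X$ and $\mu$, the value $\max_{\Sigma\in\mathcal M}\mathrm{sHD}(\Sigma,\mu,\mathcal X)$ and a matrix attaining it can be computed in expected time $O(n^{d-1}+n\log n)$.*

**Remark 1.** A one-point set $\mathcal M$ gives the problem of Liu et al. (2022), and the whole cone gives a scatter halfspace median. A ray $\{\sigma^2V:\sigma>0\}$ gives the shape depth of Paindaveine and Van Bever (2018). Diagonal, banded and Toeplitz matrices are covered as well.

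### 2.4 The methods: General description

Parts 1 and 2 of Theorem 2 combine Lemma 1 with standard tools for arrangements.

Part 3 cuts the problem into very small pieces and tabulates their answers, a strategy used by Fredman (1976) and Chan (2020). The difficulty is that a piece has too many input bits to index a table. Lemma 2 below overcomes it.

Theorem 3 follows the scheme for implicit linear programs of Chan (2004) and Chan et al. (2022), with the reweighting of Clarkson (1995). What we add is a formulation in which an ellipsoid is confined from both sides, and a feasibility test that reduces to the cap problem (Lemma 3).

## 3 Computational algorithms

### 3.1 Exact algorithm: The depth of one matrix

**Algorithm 1.** *Inputs:* affine functions $g_1,\dots,g_m$ and a non-negative integer $e\in\{d-2,d-3\}$.

- **Step 1.** Perturb $g$ symbolically to a regular system (**C1**).
- **Step 2.** For each $I$ with $\#I<e$ and $S_I\neq\emptyset$, evaluate $\operatorname{pos}$ at one point of $S_I$.
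- **Step 3.** For each $J$ with $\#J=e$ and $S_J\ne\emptyset$, minimize $\operatorname{pos}$ over $S_J$ (**C2**–**C4**).

*Output:* the smallest value found.

By Lemma 1, the output is $\operatorname{cap}(g)$. Indeed, the set $S_I$ in part 2 of the lemma is either treated in Step 2, or contained in a set $S_J$ of Step 3.

#### C1: Step 1 and symbolic perturbation

We use a one-sided form of the method of Edelsbrunner and Mücke (1990). Put $\tilde g_j=g_j+\epsilon+h_j$, where the affine functions $h_1,\dots,h_m$ have coefficients $\delta_1,\delta_2,\dots$. Each of $\epsilon,\delta_1,\delta_2,\dots$ is positive and sufficiently small given its predecessors.

On the sphere, $g_j\le\tilde g_j\le g_j+2\epsilon$. So the count in the cap problem decreases nowhere, and it is unchanged at a fixed minimizer. Thus $\operatorname{cap}(\tilde g)=\operatorname{cap}(g)$.

The coefficients of $\tilde g$ avoid any prescribed semialgebraic set with empty interior, since such a set lies in the zero set of a non-zero polynomial. By Sard's theorem, the non-regular systems form such a set. Degenerate positions of the planar circles in C3 are avoided in the same way.

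The small parameters are never computed. Auxiliary points and charts are specified by fixed semialgebraic rules. The algorithm then uses only *predicates*, that is, first-order statements of bounded length about boundedly many $\tilde g_j$. To evaluate a predicate, prefix it by "for all sufficiently small" for each parameter involved, in order. By quantifier elimination, the result is determined by the relative order of the indices and by the signs of a fixed finite list of integer polynomials in the unperturbed coefficients. Each predicate therefore takes constant time.

#### C2: Step 3 with $e=d-2$

Here $S_J$ is a circle. Sort the at most $2m$ zeros of the other functions along it, and evaluate $\operatorname{pos}$ on one open arc. Crossing a zero changes exactly one sign, so a walk around the circle gives the values on all open arcs. By Lemma 1, their minimum is the required one. The time is $O(m\log m)$ and the memory is $O(m)$.

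#### C3: Step 3 with $e=d-3$

Now $S_J$ is a $2$-sphere. Stereographic projection turns the zero sets of the other functions into $m'\le m$ planar circles. Vertical segments drawn from their crossings and their leftmost and rightmost points cut the faces into open *trapezoids*. For a trapezoid defined by some of the circles, the *conflict list* consists of the circles that meet it.

Insert $r$ of the circles in random order, maintaining the trapezoids and their conflict lists. We use two standard facts.

- **(F1)** The expected time, and the expected total length of all lists created, are $O(m'r)$. At the end there are $O(r^2)$ trapezoids (Clarkson and Shor, 1989; Mulmuley, 1991).
- **(F2)** For a constant $C$ and all $t\ge1$, the expected number of final trapezoids with at least $tm'/r$ conflicts is at most $Cr^2\exp(-t/C)$ (Chazelle and Friedman, 1990; Agarwal et al., 1998).

With each trapezoid $\Delta$ we also keep the number $c_\Delta$ of functions that are positive throughout $\Delta$. On $\Delta$, $\operatorname{pos}$ equals $c_\Delta$ plus the contribution of the conflict list. Evaluating it at a point common to a destroyed and a new trapezoid gives the number for the new one. A destroyed trapezoid meets $O(1)$ new ones, so the bound in (F1) is preserved.

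With $r=m'$ all final lists are empty. By Lemma 1, Step 3 returns $\min_\Delta c_\Delta$, in expected time $O(m^2)$.

#### C4: Step 3 for rational data

For part 3 of Theorem 2 we stop the insertions early, and finish almost every trapezoid by a table lookup. Put $L=\lceil\log_2n\rceil$ and $\ell=\lceil\log_2L\rceil$. The following lemma supplies the address in the table.

**Lemma 2.** *Let $f_1,\dots,f_M$, with $M\le L^{O(1)}$, be integer polynomials in $\nu=O(L/\ell^5)$ variables. Suppose that their degrees, coefficients and numbers of terms are bounded. In expected time $O(n)$ on the word RAM, one can prepare a list of $n^{o(1)}$ sign vectors and a data structure with the following property. Given $x\in\mathbb Z^\nu$ with $O(L)$-bit entries, it finds the position of $(\operatorname{sign}f_i(x))_{i\le M}$ in the list in time $L\ell^{O(1)}$.*

Up to powers of $\ell$, the query costs as much as reading $x$ when $\nu$ is of order $L/\ell^5$, although $M$ may be any fixed power of $L$. The lemma is proved in Appendix C and applied in Appendix B.

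### 3.2 Exact algorithm: A deepest matrix

We return to the counts $a,b$ of $\mathcal X$. For $G\subseteq\mathbb R^d$ and $k\in\{0,\dots,n\}$, let $R_k(G)$ be the set of $\Sigma\in\mathcal M$ such that every $v\in G$ satisfies
$$b(v)<k\ \Rightarrow\ v^\top\Sigma v\le1,\qquad\quad a(v)<k\ \Rightarrow\ v^\top\Sigma v\ge1.\tag{4}$$
These sets are convex and relatively closed. They shrink as $k$ grows, and $R_0(G)=\mathcal M$. Appendix D shows that $R_k(\mathbb R^d)$ consists of the matrices in $\mathcal M$ of depth at least $k$. The convexity of depth regions is due to Paindaveine and Van Bever (2018).

On the positive definite cone, $\psi(\Sigma)=\operatorname{tr}(\Sigma+\Sigma^{-1})$ is strictly convex and has compact sublevel sets. Define $\operatorname{opt}(G)=(k,\Sigma)$, where $k$ is the largest index with $R_k(G)\ne\emptyset$ and $\Sigma$ is the unique minimizer of $\psi$ on $R_k(G)$. A pair $(k,\Sigma)$ *violates* $G$ if $\Sigma\notin R_k(G)$. For a family of sets, $\operatorname{opt}$ refers to their union.

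A *cell* $\Delta$ is an open, possibly unbounded, simplex in $\mathbb R^d$. We store it with the list $Z_\Delta$ of points $z=\pm x_i$ whose hyperplane $\{v:z^\top v=1\}$ meets $\Delta$. We also store the number $c_\Delta$ of points $z=\pm x_i$ with $z^\top v>1$ throughout $\Delta$. For $v\in\Delta$,
$$b(v)=c_\Delta+\#\{z\in Z_\Delta:z^\top v\ge1\},\qquad a(v)=n-c_\Delta-\#Z_\Delta+\#\{z\in Z_\Delta:z^\top v\le1\}.\tag{5}$$

Put $\kappa=d(d+1)+2$ and $\sigma=\max\{2^d,6\kappa^2\}$, and let $r$ be a large constant. The following procedure is first called with the $2^d$ open orthants.

**Algorithm 2.** *Inputs:* at most $\sigma$ cells, with lists of length at most $m$.

- **Step 1.** If $m=0$, compute and return their $\operatorname{opt}$ directly (**C5**).
- **Step 2.** Split each cell into subcells with lists of length at most $m/r$ (**C6**). Give each subcell weight $1$.
- **Step 3.** Repeat the following round.
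  - (a) Draw $\sigma$ subcells independently, with probabilities proportional to the weights. Compute their $\operatorname{opt}$, say $(k,\Sigma)$, recursively.
  - (b) Find all subcells that $(k,\Sigma)$ violates (**C7**). If there are none, return $(k,\Sigma)$.
  - (c) If they carry at most a fraction $1/(3\kappa)$ of the total weight, double their weights.

*Output:* $\operatorname{opt}$ of the input cells.

#### C5: Step 1 and empty lists

By (5), $a$ and $b$ are constant on each cell. If $k<n$ is none of these at most $2\sigma$ constants, then $R_{k+1}=R_k$. So only $O(1)$ values of $k$ need to be tried, and each gives a semialgebraic problem of bounded size.

#### C6: Step 2 and the subdivision

Cut the cell by $O(r\log r)$ hyperplanes drawn at random from its list. Triangulate the pieces using their vertices and extreme rays. This gives $r^{O(1)}$ subcells whose union is dense in the cell.

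By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $1/2$ every open simplex that misses the sampled hyperplanes meets at most $m/r$ hyperplanes of the list. No general position is needed for this. We compute the new lists and counts by scanning the old list, and redraw if a list is too long. For fixed $r$ the expected time is $O(m)$.

#### C7: Step 3(b) and the violation test

**Lemma 3.** *Whether $(k,\Sigma)$ violates a cell with a list of length at most $m\ge1$ can be decided in expected time $O(m^{d-1}+m\log(m+1))$.*

The proof is in Appendix D.

#### C8: Bit complexity

Suppose that the input is rational with $O(\log n)$ bits. Each level of the recursion multiplies the bit length of the cells by a constant $c$ independent of $r$. There are at most $1+\log_rn$ levels, so all numbers have descriptions of $O(n^{\log_rc}\log n)$ bits. Each operation has bit cost polynomial in this length, with an exponent independent of $r$. For any $\varepsilon>0$, a large $r$ thus gives expected time $O(n^{d-1+\varepsilon})$ on the word RAM.

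## 4 Limits on the speed of exact algorithms

We use the randomized form of the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001). It states that for every $\gamma>0$ there is $q$ such that no bounded-error algorithm decides satisfiability of $q$-CNF formulas in $N$ variables in time $O(2^{(1-\gamma)N})$.

**Theorem 4.** *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. For $\mu=0$ and rational datasets with $O(\log n)$-bit entries, no bounded-error word RAM algorithm with running time $O(n^{d-1-\varepsilon})$ computes any one of the following:*

1. *the depth of $\mathbb I_d$;*
2. *the maximal depth of a positive definite matrix;*
3. *some scatter halfspace median, in an exact form that can be compared with $\mathbb I_d$ within that time.*

The first step of the proof concerns only arrangements of halfspaces, and we claim no novelty for it. Chinese remaindering was used in geometric hardness proofs by Williams (2018). Pairs of nearby halfspaces appear in the lower bounds of Munteanu et al. (2026), which rest on other hypotheses. See also Fischer (2026) on the hardness of geometric problems. The step specific to scatter is the construction in Appendix E.3, after which any deepest matrix reveals the answer.

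Theorems 2–4 and Comment C8 show that, under SETH, all three tasks have exponent exactly $d-1$ for every $d\ge3$. Factors of order $n^{o(1)}$ remain undetermined. We have not implemented the algorithms. The sweep in C2 is elementary, while the constants in part 3 of Theorem 2 and in Theorem 3 are large.

## Appendix

## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Let $u\in S_J$. By regularity, the map $(g_j)_{j\in I(u)}$ restricted to the sphere is a submersion at $u$. So there are points $u'\in S_J$ arbitrarily close to $u$ with $g_j(u')<0$ for all $j\in I(u)\setminus J$. If $u'$ is close enough, then $I(u')=J$ and $\operatorname{pos}(u')=\operatorname{pos}(u)$. For $J=\emptyset$ this gives $\operatorname{cap}(g)\le\min\operatorname{pos}$, and the reverse inequality is trivial. Part 1 follows.

For part 2, choose a minimizer $u$ of $\operatorname{pos}$ for which $I=I(u)$ is largest. If $\#I=d-1$, regularity forbids further zeros on $S_I$.

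Otherwise $S_I$ is path-connected. Suppose that a function with index outside $I$ vanishes somewhere on $S_I$. Follow a path in $S_I$ from $u$ to the first point at which any such function vanishes. No function has become positive on the way. That point is therefore a minimizer with a larger set of zeros, a contradiction. Hence all signs are constant on $S_I$. ∎

### A.2 Proof of Theorem 1

Fix one of the two datasets, and write $t_i$ for its denominators $1\pm\epsilon^i$, where $0<\epsilon<1$. Suppose that general position fails at $u$. Then there are a non-empty index set $I$ and vectors $z_i\in\{y_i,-y_i\}$, $i\in I$, such that $z_i^\top u=t_i$, and $u$ and the $z_i$ are linearly dependent. An index cannot occur with both signs, because $t_i>0$. There are two cases.

- The $z_i$ are dependent. Fix a non-trivial relation $\sum\lambda_iz_i=0$, depending only on $I$ and the signs. Then $\sum\lambda_it_i=0$.
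- The $z_i$ are independent, with Gram matrix $\Gamma$, and $u$ lies in their span. Then $t^\top\Gamma^{-1}t=\|u\|^2=1$, where $t=(t_i)_{i\in I}$.

Both are non-trivial polynomial equations in $\epsilon$. In the first, the powers $\epsilon^i$ are distinct. In the second, the leading term is $(\Gamma^{-1})_{ii}\epsilon^{2i}$ with $i=\max I$. So general position fails for only finitely many $\epsilon$.

Next, $\#\{i:|u^\top y_i|\le1+\epsilon^i\}\ge a(u)$ for all $u$. For small $\epsilon$, equality holds at a fixed minimizer of $a$ on the sphere. Thus $\mathcal Y^-$ and $\mathcal Y$ have the same minimum of $a$. Likewise, $\mathcal Y^+$ and $\mathcal Y$ have the same minimum of $b$.

Apply Lemma 1 to the first system in (2) for $\mathcal Y^-$, and to the second for $\mathcal Y^+$. The function $\operatorname{pos}$ equals $n+\#\{i:|u^\top y_i|<1+\epsilon^i\}$ and $\#\{i:|u^\top y_i|>1-\epsilon^i\}$, respectively. The set $I$ in part 2 of the lemma is a maximal set, so the test set contains a minimizer of $\operatorname{pos}$. ∎

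## B Proof of Theorem 2

By Section 2.1, it suffices to solve cap problems with $m\le2n$. Step 2 of Algorithm 1 costs $O(m^e)$, and Step 3 treats $O(m^e)$ sets $J$. Parts 1 and 2 now follow from C2 and C3.

For part 3, take $e=d-3$ and let $n$ be large. Put $s=\lfloor L/\ell^5\rfloor$ and $\tau=C'\ell$, with a large integer constant $C'$. For each $J$, stop the construction of C3 after $r=\lceil m'\tau/s\rceil$ insertions. By (F1), this takes expected time $n^2\ell^{O(1)}/L$.

It remains to minimize, over each trapezoid $\Delta$, the number of positive functions in its conflict list. A *direct method* decomposes the arrangement of the listed circles and examines the pieces that meet $\Delta$. It uses only predicates, and its time is polynomial in the length of the list.

**Long lists.** We use the direct method for lists longer than $s$. Since $s\ge\tau m'/r$, fact (F2) bounds the expected cost by
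$$\sum_{t\ge\tau}Cr^2\exp(-t/C)\,\big((t+1)s\big)^{O(1)}.$$
This is $O(r^2)$ if $C'$ is large enough.

**Short lists.** The problem for any other trapezoid involves at most $s+O(1)$ functions: those in its list, those defining it, and those in $J$. Sort them by index. Let the integer vector $x$ hold the numerators and denominators of $\Sigma$ and of the corresponding signed, centered observations, padded to a fixed length $\nu=O(s)$.

The coefficients of the functions are semialgebraic in $x$. By C1 and quantifier elimination, every predicate is therefore decided by the signs of $M=s^{O(1)}$ polynomials in $x$. These arise by applying a fixed finite list of polynomials to all bounded tuples of observations. They are the same for all $J$ and $\Delta$, and they satisfy the assumptions of Lemma 2.

The result of the direct method depends only on this sign vector and on the combinatorial description of the problem. The description records which positions of $x$ belong to the list, which belong to $J$, and how $\Delta$ is defined. It has $s^{O(1)}$ possible values.

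We tabulate the result in advance for every description and every sign vector in the list of Lemma 2. Runs that fail or exceed the time bound are aborted, since they come from no actual input. The table takes time $n^{o(1)}$ to build. A trapezoid then costs $L\ell^{O(1)}$, and all short lists together cost
$$O(r^2)\,L\ell^{O(1)}=n^2\ell^{O(1)}/L.$$
Summing over the $O(n^{d-3})$ sets $J$, and adding the $O(n)$ preprocessing, proves part 3. ∎

## C Proof of Lemma 2

We keep a guess of the leading digits of all the values $f_i(x)$. A single polynomial of bounded degree can check many of these guesses at once, and each round of checks halves a bound on the number of errors.

Errors are located by random isolation and bit tests, as in group testing (Cormode and Muthukrishnan, 2005). The checks are evaluated from tables of residues, an idea of Kedlaya and Umans (2011).

### C.1 Patterns

Replace each $f_i$ by the two polynomials $2f_i\pm1$. At integer points, their signs determine that of $f_i$. We may thus assume that $f_i(x)\ne0$.

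For non-zero reals put $\rho(y,y')=|\ln(y/y')|$ if their signs agree, and $\rho(y,y')=\infty$ otherwise. This function satisfies the triangle inequality. Let $j^*=\lfloor\log_2M\rfloor+1$. Choose an integer $t=O(\ell^2)$ so that $\theta_0=2^{1-t}$ satisfies $(28M)^{j^*}\theta_0\le1/100$.

For a non-zero integer $y$, let $[y]$ be obtained by setting all but its $t$ leading binary digits to zero. Then $\rho(y,[y])\le\theta_0$. The *pattern* of $x$ is $([f_i(x)])_{i\le M}$.

The values $f_i(x)$ have $O(L)$ bits, so there are $2^{O(\ell^2)}$ possible truncations $\gamma$. The pattern is determined by the signs of the polynomials $f_i-\gamma$.

The sign vectors realized on $\mathbb R^\nu$ by $K\ge2$ integer polynomials of bounded degree can be listed in time $K^{O(\nu)}$ times a polynomial in the bit length (Basu et al., 2006, Chapter 13). In time $n^{o(1)}$ we therefore obtain a list $\mathcal P$ of vectors of non-zero truncations that contains all patterns, with $\log\#\mathcal P=O(\nu\ell^2)$.

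### C.2 Halving the number of errors

Let $\alpha$ be the unknown pattern of $x$. In round $j=0,\dots,j^*-1$ we have a guess $\pi\in\mathcal P$ and parameters
$$E=M/2^j\ge1,\qquad\theta=(28M)^j\theta_0.$$
For $\beta\in\mathcal P$, call an index $i$ *exceptional* if $\rho(\beta_i,\pi_i)>\theta$, and *far* if $\rho(\beta_i,\pi_i)>14M\theta$. Call $\beta$ *admissible* if it has at most $E$ exceptional indices. We maintain that $\alpha$ is admissible. In round $0$ this holds for any guess.

**Tests.** Let $w_i$ be the power of two with $w_i\le|\pi_i|<2w_i$. A set $S$ of indices *fails* if
$$\sum_{i\in S}w_i^{-2}\big(f_i(x)-\pi_i\big)^2>36M\theta^2.\tag{6}$$
If $i$ is not exceptional for $\alpha$, then $\rho(f_i(x),\pi_i)\le2\theta$, and its term is at most $4(\exp(2\theta)-1)^2\le36\theta^2$. If $i$ is far for $\alpha$, then $\rho(f_i(x),\pi_i)>13M\theta$, and its term is at least $(1-\exp(-13M\theta))^2>36M\theta^2$. So a set without exceptional indices passes, and a set with a far index fails.

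To *probe* $S$, test for each binary position the set of indices in $S$ that have digit $1$ in that position. Let $\hat\imath$ be the integer whose digits $1$ mark the failed tests. The probe reports $\hat\imath$. If $1\le\hat\imath\le M$, it also reports $\alpha_{\hat\imath}$, computed directly from $f_{\hat\imath}(x)$.

We call $\beta$ *consistent* with this report if both of the following hold.

- (A) If $1\le\hat\imath\le M$, then $\beta_{\hat\imath}=\alpha_{\hat\imath}$.
- (B) If $S$ contains exactly one index $i$ exceptional for $\beta$, and $i$ is far for $\beta$, then $\hat\imath=i$.

By the properties of (6), $\alpha$ is consistent with every report.

**Separation.** Let $\beta,\beta'$ be admissible, and put $D=\{i:\rho(\beta_i,\beta'_i)>28M\theta\}$. Each $i\in D$ is far for at least one of them. Say that $S$ *separates* the pair if it contains some $i\in D$ and no other index exceptional for $\beta$ or $\beta'$. In that case they cannot both be consistent with the report on $S$: (B) would give $\hat\imath=i$, and (A) would give $\beta_i=\beta_i'$.

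Suppose that $\#D>E/2$. Include each index in $S$ independently with probability $1/(4E)$. At most $2E$ indices are exceptional for $\beta$ or $\beta'$, so $S$ separates the pair with probability at least
$$\frac E2\cdot\frac1{4E}\cdot\Big(1-\frac{2E}{4E}\Big)=\frac1{16}.$$
Hence $T=O(\nu\ell^2)$ independent sets separate all such pairs with probability at least $1/2$. During preprocessing, for each $(j,\pi)$, we draw these sets, check this property, and redraw if necessary.

A round probes the $T$ sets. Its new guess is any admissible $\beta$ consistent with all reports. Such a $\beta$ exists, because $\alpha$ qualifies. By separation, $\rho(\alpha_i,\beta_i)>28M\theta$ for at most $E/2$ indices, which is the invariant for the next round.

After the last round, fewer than one index is exceptional. So the final guess has all the correct signs.

### C.3 The cost of a round

The reports occupy $O(T\ell^2)=O(L/\ell)$ bits. The new guess can thus be read from a table indexed by $j$, the position of $\pi$ in $\mathcal P$, and the reports. This table is built in time $n^{o(1)}$. The direct evaluations of $\alpha_{\hat\imath}$ cost $T\ell^{O(1)}$.

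It remains to perform the $O(T\ell)=O(L/\ell^2)$ tests (6). After multiplication by a power of two, each asks for the sign of an integer polynomial $Q$. These polynomials depend only on $(j,\pi)$, and their values $Q(x)$ have $O(L)$ bits.

Take all primes $p\le C''L$, with the constant $C''$ so large that their product exceeds $2|Q(x)|$ for all $Q$ and $x$. By Chebyshev's bounds this is possible, and there are $O(L/\ell)$ such primes. Store each residue in a field of $O(\ell)$ bits. Divide the primes into $O(1)$ groups, each needing at most $L/2$ bits of fields. For each group, tables of size $O(\sqrt n)$ convert between a residue modulo the product of its primes and the packed list of individual residues.

Now proceed as follows.

1. For each coordinate of $x$, obtain its packed residues by $O(1)$ divisions and lookups.
2. Transpose this array. This gives, for each $p$, the packed vector $x\bmod p$ of $O(\nu\ell)=o(L)$ bits.
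3. For each $p$, read the packed residues of all values $Q(x)$ from a table indexed by $(j,\pi,p,x\bmod p)$. This table is built in time $n^{o(1)}$.
4. Transpose again. Recover each $Q(x)$ by $O(1)$ lookups and Chinese remaindering with $O(1)$ moduli.

Each array has $O(L/\ell)$ rows and columns, and a row fits in $O(1)$ words. It is transposed by swapping off-diagonal blocks in $O(\ell)$ stages, with $O(1)$ masks and shifts per row in each stage.

A round therefore takes time $L\ell^{O(1)}$, and there are $O(\ell)$ rounds. All preprocessing takes expected time $O(n)$. ∎

## D Proofs of Lemma 3 and Theorem 3

### D.1 Proof of Lemma 3

After a linear change of coordinates, $\Sigma=\mathbb I_d$. For the first condition in (4), let $W=\Delta\cap\{\|v\|>1\}$ and let $\phi$ be the expression for $b$ in (5). For the second, let $W=\Delta\cap\{\|v\|<1\}$ and let $\phi$ be the expression for $a$. In both cases $\phi$ is defined on all of $\mathbb R^d$, is upper semicontinuous, and is monotone along rays. We must decide whether $\min_W\phi<k$.

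**Reduction to the boundary.** Let $F_0=\mathcal S^{d-1}$, and let $F_1,F_2,\dots$ be the at most $d+1$ facet hyperplanes of $\Delta$. Let $W_j$ consist of the points of $F_j$ that satisfy all the other defining inequalities of $W$ strictly. We claim that
$$\min_W\phi=\min_j\min_{W_j}\phi,\tag{7}$$
where an empty minimum is $\infty$.

Each $W_j$ lies in the closure of $W$, so upper semicontinuity gives "$\le$". Conversely, let $W\neq\emptyset$. The minimizers in $W$ form an open set. The cone spanned by $F_i\cap F_j$, $i\ne j$, has dimension at most $d-1$, so some minimizer $v\neq0$ lies outside all these cones. Move from $v$ along its ray towards the unit sphere. In both cases $\phi$ does not increase. The first point outside $W$ lies on exactly one $F_j$, and hence in $W_j$. This proves (7).

**Reduction to caps.** On $F_0$, the function $\phi$ is a constant plus a count of at most $m$ closed affine inequalities. For each strict inequality defining $W_0$, add $m+1$ copies of the complementary closed inequality. The resulting cap problem gives $\min_{W_0}\phi$ if its value is at most $m$. Otherwise $W_0=\emptyset$.

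On a hyperplane $F_j$, use Euclidean coordinates $w\in\mathbb R^{d-1}$. All closed inequalities that occur, including the one for the unit sphere, have the form $\alpha\|w\|^2+\beta^\top w+\gamma\ge0$. Substitute $w=u'/(1-u_d)$, where $u=(u',u_d)\in\mathcal S^{d-1}\setminus\{e_d\}$. The inequality becomes
$$\alpha(1+u_d)+\beta^\top u'+\gamma(1-u_d)\ge0,$$
which is affine in $u$. Restoring the point $e_d$ does not change the minimum, because the minimizers of a cap problem form an open set. We then proceed as for $F_0$.

The test thus consists of $O(1)$ cap problems of size $O(m)$. Algorithm 1 solves them within the stated time. ∎

### D.2 The constraints describe the depth

Let $\Sigma\in\mathcal M$ and $k\le n$. Suppose that (4) fails at $v$. Then $v\ne0$, since $a(0)=n$. Rescaling $v$ onto the ellipsoid $\{v^\top\Sigma v=1\}$ does not increase the offending count. By (1), $\mathrm{sHD}(\Sigma,\mathcal X)<k$.

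Conversely, suppose that $b(v)<k$ or $a(v)<k$ at a point of the ellipsoid. By upper semicontinuity this persists when $v$ is slightly lengthened or shortened, respectively, and then (4) fails. Hence
$$R_k(\mathbb R^d)=\{\Sigma\in\mathcal M:\mathrm{sHD}(\Sigma,\mathcal X)\ge k\},$$
and $\operatorname{opt}(\mathbb R^d)$ solves the problem in Theorem 3.

Failure of (4) is an open condition on $v$. So $R_k(G)$ is unchanged when $G$ is replaced by a dense subset. This justifies starting from the open orthants and passing to open subcells.

### D.3 Small subfamilies determine the optimum

Rank pairs $(k,\Sigma)$ by larger $k$ first and by smaller $\psi(\Sigma)$ second. Then $\operatorname{opt}(G)$ is the unique best pair that does not violate $G$. If the optimum of a subfamily violates no member of the whole family, it is therefore the optimum of the whole family. This proves that Algorithm 2 returns the correct pair.

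Every finite family has a subfamily of at most $\kappa$ members with the same optimum $(k,\Sigma)$. We call such a subfamily a *basis*. To find one, note that the convex sets $R_k(G)\cap\{\psi<\psi(\Sigma)\}$ have empty intersection as $G$ runs over the family. If $k<n$, so do the sets $R_{k+1}(G)$. By Helly's theorem in the space of symmetric matrices, each of these two facts is witnessed by at most $d(d+1)/2+1$ members. The witnesses together form a basis.

### D.4 The running time

We follow the argument of Clarkson (1995). Consider $\sigma+1$ independent weighted draws, and fix a basis of them. A draw outside this basis is not violated by the optimum of the other $\sigma$ draws. By symmetry, the expected fraction of weight violated in Step 3(b) is at most $\kappa/(\sigma+1)\le1/(6\kappa)$. By Markov's inequality, each round ends the call or performs a doubling with conditional probability at least $1/2$.

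Let $B=r^{O(1)}$ be the number of subcells, and fix a basis of all of them. The pair found in a round is at least as good as their optimum. If it violates no member of the basis, it equals that optimum, and the call ends. So every doubling affects a member of the basis. After $j$ doublings, comparing the heaviest member with the total weight gives
$$2^{j/\kappa}\le B\exp\big(j/(3\kappa)\big).$$
Thus $j\le3\kappa\ln B$. The expected number of rounds is at most $c\log r$, with $c$ independent of $r$.

Let $T(m)$ be the worst expected cost of a call, and put $t(m)=m^{d-1}+m\log(m+1)$. Given the past, a round has expected cost at most $T(\lfloor m/r\rfloor)+C_rt(m)$ by Lemma 3. Absorbing Step 2 into the constant $C_r$, we get
$$T(m)\le c\log r\,\big(T(\lfloor m/r\rfloor)+C_rt(m)\big),\qquad T(0)=O(1).$$
Choose $r$ with $c\log r\le r/2$. Since $t(\lfloor m/r\rfloor)\le t(m)/r$, it follows that $T(m)=O(t(m))$. The first call has $m\le2n$, and Theorem 3 is proved. ∎

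## E Proof of Theorem 4

### E.1 From formulas to halfspaces

Take a $q$-CNF formula in $N$ variables, with $N$ large and no repeated clauses. Fix a large integer constant $t$. Split the variables into blocks $(i,j)$, $i\le d-1$, $j\le t$, of size at most $s=\lceil N/((d-1)t)\rceil$. Put $P=2^{s+1}$ and choose distinct primes $p_{ij}\in(2^s,P)$.

A vector $w\in\{0,\dots,P^t\}^{d-1}$ encodes an assignment: block $(i,j)$ is read from the last $s$ binary digits of $w_i\bmod p_{ij}$. By the Chinese remainder theorem, every assignment is encoded.

For clause $l$, choose $\alpha_l\in\{0,\dots,P^q\}^{d-1}$ with $\alpha_l\equiv e_i\pmod{p_{ij}}$ for each block $(i,j)$ that the clause uses. Then $\alpha_l^\top w\equiv w_i\pmod{p_{ij}}$ for these blocks. So the clause holds exactly when $\alpha_l^\top w$ belongs to an explicit set $A_l\subseteq\{0,\dots,dP^{t+q}\}$. Add the coordinate forms $w_i$ with the sets $\{0,\dots,P^t\}$. Let $F$ be the total number of forms, and put
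$$m=\sum_l\#A_l\le N^{O(1)}\,2^{(1+q/t)N/(d-1)}.$$

Let $\tau=1/(4dP^q)$, and consider the $2m$ affine functions
$$f(w)=\tau\pm(\alpha_l^\top w-c),\qquad l\le F,\ c\in A_l.$$
At a real $w$, the number of non-negative ones is $m$ plus the number of $l$ for which $\alpha_l^\top w$ is within $\tau$ of $A_l$. If this happens for all $l$, round $w$ to the nearest integer vector. Each form changes by at most $1/4$, so the rounded vector encodes a satisfying assignment.

Put $h_0=m+F-1$. If the formula is unsatisfiable, at most $h_0$ functions are non-negative at any $w$. If it is satisfiable, $h_0+1$ functions are at least $\tau$ at some $w\in\{0,\dots,P^t\}^{d-1}$.

### E.2 From halfspaces to small caps

For $f(w)=\beta^\top w+\gamma$, put $z_f=(\eta\beta,\,1+\eta^3\gamma)\in\mathbb R^d$. Here $\eta>0$ is a rational with $O(N)$ bits, so small that all $z_f$ are within $1/10$ of $e_d$ and $2\eta dP^{2t}<\tau$.

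Up to sign, every unit vector has the form $u=(\eta^2w,u_d)$ with $u_d\ge0$. Then $z_f^\top u>-1$ and
$$z_f^\top u-1=\eta^3f(w)-(1+\eta^3\gamma)(1-u_d),\qquad 0\le1-u_d\le\eta^4\|w\|^2.$$
So $|z_f^\top u|\ge1$ implies $f(w)\ge0$. Conversely, $f(w)\ge\tau$ and $w\in[0,P^t]^{d-1}$ imply $z_f^\top u>1$.

Apply the rational reflection that sends $e_d$ to $(1,2,2,0,\dots,0)^\top/3$. Let $\mathcal Z_0$ be the image of the points $z_f$. Its points have norm less than $2$ and coordinates less than $1$ in absolute value.

For a dataset $\mathcal Z$, write $b^\circ_{\mathcal Z}(v)=\#\{z\in\mathcal Z:|v^\top z|>1\}$. We have shown that $\max_{\mathcal S^{d-1}}b^\circ_{\mathcal Z_0}\le h_0$ if the formula is unsatisfiable, and that this maximum is at least $h_0+1$ otherwise.

### E.3 Forcing the deepest matrix

Call the unit vectors $e_i$ and $(3e_i\pm4e_j)/5$, $i<j$, *pins*. Put $h=2^d+(2^d+2)h_0$. Let $\mathcal Z$ consist of

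- the $2^d$ points of $\{-1,1\}^d$;
- $2^d+2$ copies of $\mathcal Z_0$;
- $h+1$ copies of each pin.

On the unit sphere, $b_{\mathcal Z}\ge1$ because $\|u\|_1\ge1$, and the pins contribute nothing to $b^\circ_{\mathcal Z}$. So $\max_{\mathcal S^{d-1}}b^\circ_{\mathcal Z}$ is at most $h$ if the formula is unsatisfiable, and at least $h+2$ otherwise.

Put $K=2d(\#\mathcal Z-h)$ and $G=K-2d$. The final dataset $\mathcal X$ consists of $2d$ copies of $\mathcal Z$ and the $G$ *remote* points $\Lambda(1,j,\dots,j^{d-1})^\top$, $j=1,\dots,G$. By Cramer's rule for Vandermonde systems, there is $\Lambda=G^{O(1)}$ such that, whenever $\|v\|\ge1/2$, at most $d-1$ remote points $x$ have $|v^\top x|\le1$. The counts of $\mathcal X$ are therefore
$$b(v)=K+2d\big(b_{\mathcal Z}(v)-1\big)-\xi(v),\qquad a(v)=K+2d\big(h-b^\circ_{\mathcal Z}(v)\big)+\xi'(v).\tag{8}$$
Here $\xi,\xi'\ge0$ always, and $\xi,\xi'\le d-1$ for $\|v\|\ge1/2$. From (1) and (8) we obtain four bounds.

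1. **Every $\Sigma\ne\mathbb I_d$ has depth at most $K-d-1$.** If some $\Sigma_{ii}>1$, then $b_{\mathcal Z}(v)=0$ at $v=e_i/\sqrt{\Sigma_{ii}}$. If a pin $u$ has $u^\top\Sigma u<1$, then $v=u/\sqrt{u^\top\Sigma u}$ has $\|v\|>1$ and $b^\circ_{\mathcal Z}(v)\ge h+1$. Either case gives the bound. If neither occurs, then $\Sigma_{ii}=1$ and $1\pm24\Sigma_{ij}/25\ge1$ for all $i<j$, so $\Sigma=\mathbb I_d$.
2. **The matrix $4\mathbb I_d$ has depth at least $K-3d+1$.** Indeed, for $\|v\|=1/2$ we have $b_{\mathcal Z}(v)\ge0$ and $b^\circ_{\mathcal Z}(v)\le2^d\le h$.
3. **If the formula is unsatisfiable,** $\mathbb I_d$ has depth at least $K-d+1$.
4. **If the formula is satisfiable,** $\mathbb I_d$ has depth at most $K-3d-1$.

In the unsatisfiable case, $\mathbb I_d$ is the only deepest matrix, and its depth exceeds $K-d$. In the satisfiable case, $\mathbb I_d$ is not deepest, and all depths are below $K-d$. Each of the three tasks in Theorem 4 therefore decides satisfiability.

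Finally, $2^{N/(d-1)}\le n=O(m+F)$. So the coordinates have $O(N)=O(\log n)$ bits, and $\mathcal X$ is built in time $N^{O(1)}2^{(1+q/t)N/(d-1)}$. We may assume $\varepsilon<1$. An $O(n^{d-1-\varepsilon})$ algorithm would then decide the formula in time
$$N^{O(1)}\,2^{(1+q/t)(1-\varepsilon/(d-1))N}.$$
For every $q$, a large enough $t$ makes this $O(2^{(1-\varepsilon/d)N})$, contradicting SETH. ∎
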